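\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[skip=6pt]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bb}{\mathfrak b}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\ext}{ext}
\newcommand{\pbox}[2]{\begin{center}\fbox{\parbox{.9\linewidth}{\textbf{#1} #2}}\end{center}}

\title{Exact Boundaries for Language Generation with Replay:\\ Closure, Noise, and Cardinality}
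\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text written by language models now finds its way into the training data of later models. Racca, Valko and Sanyal captured this loop by letting the adversary in \emph{language generation in the limit} replay the generator's earlier outputs. They proved that replay is harmless for uniform generation and, on countable classes, for generation in the limit. They also gave counterexamples for non-uniform generation and for uncountable classes.

We locate the boundaries between these outcomes. First, we characterize non-uniform generation with replay for all classes, including the attainable sample complexities, which answers their open question. Second, we extend generation in the limit with replay from countable classes to every non-uniformly generatable class, to every class that tolerates some unbounded noise budget, and to every generatable class smaller than the bounding number $\bb$. Each extension has a matching separation. In particular, tolerating every finite amount of noise and omissions does not suffice, and one generatable class of size $\bb$ defeats even randomized generators.
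\end{abstract}

\section{Introduction}

A generative model trained on the output of earlier models can deteriorate, an effect known as \emph{model collapse}~\cite{shumailov}. The effect can be studied independently of architecture in the game of Kleinberg and Mullainathan~\cite{km}. An adversary lists an unknown language from a known class, and a generator must eventually produce only unseen members of that language.

Racca, Valko and Sanyal~\cite{rvs} added \emph{replay} to this game: the adversary may also present anything that the generator has already output, valid or not. Their main result compares the games with and without replay. Uniform generation is unaffected. Non-uniform generation can become impossible, even for a countable class. Generation in the limit remains possible for every countable class, but is lost for a certain uncountable one.

This comparison does not say which classes keep their non-uniform guarantees, a problem that its authors pose explicitly. It also leaves open how far beyond countable classes the positive result in the limit extends, and whether robustness to ordinary noise gives any protection against replay.

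\pbox{Question.}{Which properties of a hypothesis class decide whether it can still be generated under replay?}

We give a necessary and sufficient condition for non-uniform generation. For generation in the limit, we replace countability by three conditions, each satisfied by all countable classes, and prove a matching separation for each. Table~\ref{tab} lists the results. The most involved is a reduction that turns any generator tolerating an unbounded amount of noise, however slowly that amount grows, into one tolerating unrestricted replay.

\begin{table}[ht]
\centering\small
\caption{Where does replay start to matter?}\label{tab}
\begin{tabular}{@{}p{.18\linewidth}p{.36\linewidth}p{.38\linewidth}@{}}
\toprule
\textbf{Notion} & \textbf{Always possible with replay} & \textbf{Can be lost under replay}\\
\midrule
Non-uniform & Exactly the classes described in Theorem~\ref{thm:nu} & Impossible for every other class\\
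\addlinespace
In the limit, by closure & Increasing unions of uniformly generatable classes (\ref{thm:nulim}) & A union of two uniformly generatable classes (\ref{prop:two})\\
\addlinespace
In the limit, by noise & Classes tolerating some unbounded noise budget (\ref{thm:noise}) & A class tolerating all finite noise and omissions (\ref{thm:finite})\\
\addlinespace
In the limit, by size & Generatable classes of size less than $\bb$ (\ref{thm:small}) & A class of size $\bb$, even with randomization (\ref{thm:b})\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} gives the definitions and contributions. Section~\ref{sec:nu} treats non-uniform generation. Sections~\ref{sec:lim} and~\ref{sec:sep} prove the positive and negative results in the limit. Section~\ref{sec:disc} describes what remains open.

\section{Related Work}\label{sec:related}

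\paragraph{Generation in the limit.}
Every countable class is generatable in the limit~\cite{km}, and even non-uniformly~\cite{rlt,cp}. Raman, Li and Tewari~\cite{rlt} characterized uniform generation by finite closure dimension. They also showed that the non-uniformly generatable classes are the increasing countable unions of uniformly generatable ones. Li, Han, Jiang and Gao~\cite{lhjg} recently characterized generation in the limit by compatible finite witnesses. Their theorem concerns clean enumerations, and we adapt its search through unconfirmed histories in Lemma~\ref{lem:inner}. Our last separation draws on the failure of closure under unions found in~\cite{hkmv,bpz}.

\paragraph{Robust generation.}
Finite noise and omissions are studied in~\cite{rr,bpz,lz-noise}. Mehrotra, Velegkas, Yu and Zhou~\cite{mvyz} proved that all countable classes remain generatable when the fraction of invalid examples tends to zero. The replay model imposes no bound on that fraction. Nevertheless, Theorem~\ref{thm:noise} shows that their notion of robustness implies robustness to replay, for arbitrary classes.

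\paragraph{Replay and model collapse.}
Dmitriev, Franck, Heinzler and Sanyal~\cite{dfhs} studied a replay adversary in online learning. The work closest to ours is~\cite{rvs}. From it we take the burn-in phase, the adversary that always replays the latest output, the principle of never outputting informative examples, and the use of a marker language in lower bounds. Li and Zhang~\cite{lz-lib} subsequently characterized the finite classes that are \emph{properly} generatable with replay, where the generator outputs hypotheses. We consider generators that output elements.

\section{Setup and Results}\label{sec:setup}

\subsection{Problem Setup}

Write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The domain $\cX$ is countably infinite. We identify a hypothesis with its support, so a class $\cH$ is a family of infinite subsets of $\cX$. A \emph{generator} $\cG$ is any map from finite sequences over $\cX$ to $\cX$. No computability is assumed.

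\pbox{The replay game~\cite{rvs}.}{A target $h\in\cH$ is fixed and hidden. In round $t$, the adversary shows $x_t\in h\cup\{o_s:s<t\}$, and the generator answers $o_t=\cG(x_{1:t})$. The answer is \emph{correct} if $o_t\in h\setminus\{x_1,\dots,x_t\}$.}

A sequence obeying this rule is a \emph{replay sequence} for $h$. It is an \emph{enumeration with replay} if it includes every element of $h$. In the \emph{standard} setting, all examples must lie in $h$. Examples may repeat unless stated otherwise, and \emph{unseen} means not among the examples so far.

\subsection{Main Definitions and Results}

\subsubsection{Non-Uniform Generation with Replay}

\begin{definition}[Attainable sample complexity]
A generator \emph{attains} $d:\cH\to\N$ with replay if, for each $h\in\cH$ and each replay sequence for $h$, it is correct whenever at least $d(h)$ distinct examples have appeared. The class is \emph{non-uniformly generatable with replay} if some $d$ is attainable, and \emph{uniformly} so if a constant $d$ is attainable. The standard notions use only sequences inside $h$.
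\end{definition}

For a finite set $S$ and a class $\cF$, let $\cl{S}{\cF}=\bigcap\{g\in\cF:S\subseteq g\}$, where the empty intersection is $\cX$. This closure grows with $S$.

\begin{definition}[Relative closure dimension]
For classes $\cE$ and $\cF$, let $\CD(\cE,\cF)$ be the supremum of $|S|$ over finite sets $S$ that lie in some member of $\cE$ and have $\cl{S}{\cF}$ finite. It is $0$ if there is no such set.
\end{definition}

The closure dimension of~\cite{rlt} is $\CD(\cF,\cF)$. Standard non-uniform generatability therefore amounts to a cover $\cF_1\subseteq\cF_2\subseteq\cdots$ of $\cH$ by subclasses with $\CD(\cF_n,\cF_n)<\infty$ for every $n$.

\pbox{Contribution 1.}{Under replay, the exact condition is $\sup_m\CD(\cF_n,\cF_m)<\infty$ for every $n$. Theorem~\ref{thm:nu} proves this and determines all attainable functions $d$.}

\subsubsection{Generation in the Limit with Replay}

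A class is \emph{generatable in the limit with replay} if one generator is correct in all but finitely many rounds on every enumeration with replay of every $h\in\cH$. Restricting to enumerations inside $h$ gives the standard notion.

\pbox{Contribution 2.}{Every non-uniformly generatable class is generatable in the limit with replay (Theorem~\ref{thm:nulim}). A union of two uniformly generatable classes need not be (Proposition~\ref{prop:two}).}

Thus the notions with and without replay form a single chain:
\[
\text{non-uniform with replay}\Rightarrow\text{non-uniform}\Rightarrow\text{limit with replay}\Rightarrow\text{limit}.
\]

\begin{definition}[Noise budget]
Let $\varphi:\N\to\N\cup\{0\}$ be nondecreasing. A \emph{$\varphi$-noisy enumeration} of $h$ is a sequence without repetitions that includes all of $h$ and, for all sufficiently large $n$, has at most $\varphi(n)$ of its first $n$ entries outside $h$. A class \emph{tolerates $\varphi$} if one generator is eventually correct on every $\varphi$-noisy enumeration of every member.
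\end{definition}

Any class generatable under a vanishing noise rate tolerates $\lfloor\sqrt n\rfloor$. By~\cite{mvyz}, this includes all countable classes.

\pbox{Contribution 3.}{The implication ``if $\cH$ tolerates $\varphi$, then $\cH$ is generatable in the limit with replay'' holds for all classes exactly when $\varphi$ is unbounded (Theorems~\ref{thm:noise} and~\ref{thm:finite}).}

\subsubsection{The Size of a Separating Class}

A family of functions $\N\to\N$ is \emph{bounded} if there is one function $g$ such that each member $f$ satisfies $f(n)\le g(n)$ for all large $n$. The \emph{bounding number} $\bb$ is the least size of an unbounded family. It satisfies $\aleph_1\le\bb\le2^{\aleph_0}$, and both $\bb=\aleph_1$ and $\bb>\aleph_1$ are consistent relative to ZFC~\cite{blass}.

\begin{definition}[Randomized generation with replay]
A \emph{randomized generator} is a family $(\cG_\omega)$ indexed by a random seed, with $\cG_\omega(\sigma)$ measurable in $\omega$ for each $\sigma$. An \emph{adversary for $h$} picks examples as a function of past outputs and always produces an enumeration with replay of $h$. The generator has \emph{confidence $p$} if, for each $h\in\cH$ and each adversary for $h$, it is eventually correct with probability at least $p$.
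\end{definition}

\pbox{Contribution 4.}{The least size of a class that is generatable in the limit, but not with replay, is exactly $\bb$ (Theorems~\ref{thm:small} and~\ref{thm:b}). On one such class, no randomized generator has confidence above $2/3$.}

In contrast, the separating class of~\cite{rvs} admits confidence $1-\delta$ for every $\delta>0$ (Appendix~\ref{app:rand}).

\section{Non-Uniform Generation with Replay}\label{sec:nu}

Once a generator is obliged to output unseen elements, the adversary can return them and so raise the number of distinct examples without revealing anything. The deadline of every consistent hypothesis then passes. The next theorem shows that this is the only obstruction.

Given $d:\cH\to\N$, put $\cH_m=\{h:d(h)\le m\}$. Call a finite set $S$ \emph{safe} if $\cl{S}{\cH_m}$ is infinite for every $m$.

\begin{theorem}[Characterization of non-uniform generation with replay]\label{thm:nu}
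Let $\cH$ be any class.
\begin{enumerate}
\item[(a)] A function $d$ is attainable with replay if and only if, for every $h\in\cH$, every $S\subseteq h$ with $|S|=d(h)$ is safe.
\item[(b)] $\cH$ is non-uniformly generatable with replay if and only if $\cH=\bigcup_n\cF_n$ for some $\cF_1\subseteq\cF_2\subseteq\cdots$ with $\sup_m\CD(\cF_n,\cF_m)<\infty$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $\cG$ attains $d$, and let $S\subseteq h$ have size $d(h)$. Present $S$ without repetitions, and then set $x_{t+1}=o_t$ forever. This is a replay sequence for every hypothesis containing $S$. The guarantee for $h$ makes $o_t$ unseen for all $t\ge d(h)$, so all examples are distinct. Hence, for $t\ge\max\{m,d(h)\}$, the output $o_t$ lies in every $g\in\cH_m$ containing $S$. These outputs are distinct, so $\cl{S}{\cH_m}$ is infinite.

Conversely, assume the condition. The generator outputs $x_1$ until the first round in which the set of examples is safe, and stores that set $S$. In that round and all later ones, it outputs an unseen element of $\cl{S}{\cH_m}$, where $m$ is the current number of distinct examples.

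Let $h$ be the target. Until $S$ is stored, only $x_1\in h$ can be replayed, so all examples lie in $h$. Therefore $S$ has been stored by the time $d(h)$ distinct examples have appeared, and $S\subseteq h$. Whenever $m\ge d(h)$, we have $h\in\cH_m$ and thus $\cl{S}{\cH_m}\subseteq h$.

(b) If $d$ is attainable, take $\cF_n=\cH_n$. A finite set of size at least $n$ inside a member of $\cH_n$ has a safe subset by (a), so it is safe. Thus $\CD(\cH_n,\cH_m)<n$ for all $m$.

Conversely, choose integers $c_1<c_2<\cdots$ with $c_n>\sup_m\CD(\cF_n,\cF_m)$. Let $d(h)=c_n$ for the least $n$ with $h\in\cF_n$. Each $\cH_m$ is then empty or equal to some $\cF_k$, so the condition in (a) holds.
\end{proof}

For constant $d$, part (a) reads $\CD(\cH,\cH)<d$, which is the standard condition. This recovers the uniform equivalence in \cite[Theorem 4.1]{rvs}.

For countable classes, the criterion can be checked one hypothesis at a time. Let $r(h)$ be the supremum of the sizes of the finite sets of the form $h\cap g_1\cap\dots\cap g_k$, with $k\in\N$ and $g_i\in\cH$. Set $r(h)=0$ if there are none.

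\begin{corollary}[Countable classes]\label{cor:count}
Every $d$ attainable with replay satisfies $d(h)>r(h)$. A class $\cH=\{h_1,h_2,\dots\}$ is non-uniformly generatable with replay if and only if every $r(h_i)$ is finite. In that case $d(h_i)=\max\{i,r(h_i)+1\}$ is attainable.
\end{corollary}

\begin{proof}
Suppose that $I=h\cap g_1\cap\dots\cap g_k$ is finite and has a subset $S$ of size $d(h)$. Then $\cl{S}{\cH_m}\subseteq I$ for large $m$, so $d$ is not attainable.

For the displayed choice of $d$, each $\cH_m$ is finite. If $S\subseteq h$ had size $d(h)$ and $\cl{S}{\cH_m}$ were finite, then $h\cap\cl{S}{\cH_m}$ would show that $r(h)\ge d(h)$, a contradiction.
\end{proof}

The standard bound of Charikar and Pabbaraju~\cite{cp} has a similar form, but intersects $h_i$ only with hypotheses listed before it. Under replay, the later hypotheses count as well. The counterexample in \cite[Theorem 5.1]{rvs} has $r(h_\infty)=\infty$.

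\section{Generation in the Limit with Replay}\label{sec:lim}

All three generators in this section use a \emph{watermark}: a set $A$, fixed before the game, that contains all their outputs. An example outside $A$ cannot be a replay, so it belongs to the target. The difficulty is to choose $A$ large enough to supply valid outputs while leaving enough information outside it. Throughout this section, $\cX=\N$.

\subsection{Non-Uniformly Generatable Classes}

\begin{theorem}\label{thm:nulim}
Every class that is non-uniformly generatable in the standard setting is generatable in the limit with replay.
\end{theorem}

\begin{proof}
Let $\cG$ attain $d$ in the standard setting. For finite $S$, put $P_S=\cl{S}{\cH_{|S|}}$. Then
\begin{equation}\label{eq:pool}
S\subseteq h\ \text{ and }\ |S|\ge d(h)\quad\Longrightarrow\quad P_S\subseteq h.
\end{equation}
Each $P_S$ is infinite. This is clear if no member of $\cH_{|S|}$ contains $S$. Otherwise, present $S$ to $\cG$ and keep feeding back its output. By induction, every output from round $|S|$ on is unseen and lies in all such members.

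Choose $A$ so that $P_S\cap A$ and $P_S\setminus A$ are infinite for every $S$. To do so, visit each of the countably many sets $P_S$ infinitely often. At each visit, take two undecided elements, put one in $A$, and keep the other out.

In round $t$, let $S_t=\{x_1,\dots,x_t\}\setminus A$ and output an unseen element of $P_{S_t}\cap A$. For the target $h$ we have $S_t\subseteq h$. By \eqref{eq:pool}, $h$ contains some $P_S$, so $h\setminus A$ is infinite. Hence $|S_t|\ge d(h)$ eventually, and \eqref{eq:pool} makes all later outputs correct.
\end{proof}

\subsection{A Reduction from Replay to Arbitrarily Sparse Noise}

\begin{theorem}[Unbounded noise tolerance implies replay tolerance]\label{thm:noise}
If $\cH$ tolerates some unbounded nondecreasing $\varphi$, then $\cH$ is generatable in the limit with replay.
\end{theorem}

Appendix~\ref{app:noise} shows that this hypothesis does not imply that of Theorem~\ref{thm:nulim}.

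It is not enough to delete replays and run a noise-tolerant generator $\cG$ on what remains. The adversary can demand arbitrarily many new outputs between two trustworthy examples. Feeding $\cG$ its own outputs to meet that demand may exceed the noise budget.

We therefore use two copies of $\cG$. The first eventually supplies infinite subsets of $h\cup A$. Their elements outside $A$ are valid, but we may not output them. We feed them privately to the second copy until it produces an unseen element of $A$.

All finite sequences in this subsection are without repetitions. We may assume that $\cG$ is \emph{fresh}, meaning that $\cG(\sigma)$ never occurs in $\sigma$, since any other answer is wrong and can be replaced. To \emph{self-extend} $\sigma$ is to append $\cG(\sigma)$. Let $C_\sigma$ be the infinite set of elements appended when $\sigma$ is self-extended forever. The first lemma is a locking argument in the style of Blum and Blum~\cite{blum}.

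\begin{lemma}[Countably many cores]\label{lem:core}
If a fresh generator $\cG$ is eventually correct on every repetition-free enumeration of $h$, then $C_\sigma\subseteq h$ for some $\sigma$.
\end{lemma}

\begin{proof}
Suppose not. Any finite sequence in $h$ can then be self-extended within $h$ until the next output falls outside $h$. Do this, append the least unused element of $h$, and repeat. The result is a repetition-free enumeration of $h$ with infinitely many errors.
\end{proof}

Now fix a fresh generator $\cG$ witnessing that $\cH$ tolerates $\varphi$. Choose an increasing function $M:\N\to\N$ such that
\begin{enumerate}
\item[(M1)] if $|\sigma|=n$ and $\max\sigma\le M(n)$, then $\cG(\sigma)\le M(n+1)$;
\item[(M2)] for each $\sigma$, we have $|C_\sigma\cap[M(n)]|\ge2n$ for all large $n$.
\end{enumerate}
This can be done recursively. Condition (M1) imposes finitely many lower bounds at each step, and at step $n$ we satisfy (M2) for the first $n$ sequences in a fixed list.

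Also fix an infinite set $D\subseteq\N$ with $|D\cap[n]|\le\varphi(n)/2$ for all $n$. Given a finite sequence $\rho$ and an infinite set $P$, let $\ext(\rho,P)$ be the following infinite continuation of $\rho$. Its entry at position $n>|\rho|$ is the least unused element of $\N$ if $n\in D$, and the least unused element of $P$ otherwise. This sequence lists all of $\N$. By freshness, the outputs of $\cG$ on its prefixes tend to infinity.

\begin{lemma}[A sparse watermark]\label{lem:mark}
There is a set $A\subseteq\N$ such that
\begin{enumerate}
\item[(A1)] $|A\cap[M(n)]|\le\min\{n,\varphi(n)\}$ for all $n$;
\item[(A2)] for all $\rho$ and $\sigma$, the set $C_\sigma\setminus A$ is infinite, and $\cG$ outputs infinitely many distinct elements of $A$ on prefixes of $\ext(\rho,C_\sigma\setminus A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
List all pairs of finite sequences as $(\rho_k,\sigma_k)$, with each pair occurring infinitely often. Choose $n_k$ with $\min\{n_k,\varphi(n_k)\}\ge k$. At step $k$, take a prefix $\pi_k$ of
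\[
\ext\bigl(\rho_k,\ C_{\sigma_k}\setminus\{a_1,\dots,a_{k-1}\}\bigr)
\]
that is longer than $\rho_k$ and whose output $a_k=\cG(\pi_k)$ exceeds $M(n_k)$, all earlier $a_i$, and all entries of the earlier $\pi_i$. Such a prefix exists because the outputs tend to infinity. Let $A=\{a_1,a_2,\dots\}$.

If $a_k\le M(n)$, then $n>n_k$, so $k\le\min\{n,\varphi(n)\}$. This proves (A1). Together with (M2), it shows that every $C_\sigma\setminus A$ is infinite.

No $a_l$ with $l\ge k$ occurs in $\pi_k$, by freshness for $l=k$ and by construction for $l>k$. Deleting these elements from $C_{\sigma_k}$ therefore changes none of the choices made in $\pi_k$. So $\pi_k$ is also a prefix of $\ext(\rho_k,C_{\sigma_k}\setminus A)$, which proves (A2).
\end{proof}

The next proof follows the normalization in \cite[Theorem 3.1]{lhjg}. The new point is to confine the search to histories that remain within the noise budget under self-extension.

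\begin{lemma}[Eventually valid cores]\label{lem:inner}
There is a map $Z\mapsto\tau(Z)$ from finite sets to finite sequences with the following property. For each $h\in\cH$ there is a finite $T\subseteq h\cup A$ such that $C_{\tau(Z)}\subseteq h\cup A$ whenever $T\subseteq Z\subseteq h\cup A$.
\end{lemma}

\begin{proof}
Call a nonempty sequence $\sigma$ \emph{admissible} if $\max\sigma\le M(|\sigma|)$ and, for every $n\le|\sigma|$, at most $\varphi(n)$ of its first $n$ entries lie in $A$. By (M1) and (A1), self-extension preserves admissibility. Fix a list of the admissible sequences.

For any $Z\subseteq\N$, define the \emph{chain of $Z$} as follows. Let $\sigma_0$ be empty. Let $\sigma_i$ be the first admissible proper extension of $\sigma_{i-1}$ that has all its entries in $Z$, includes $Z\cap[i]$, and satisfies $\cG(\sigma_i)\notin Z$. The chain ends when there is no such extension. For finite $Z$ it must end, and we let $\tau(Z)$ be its last term.

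Fix $h\in\cH$ and put $K=h\cup A$.

\emph{Admissible extensions exist.} Let $\sigma$ be empty or admissible, with entries in $K$, and let $y\in K$ be unused. Lemma~\ref{lem:core}, (M2) and (A1) give $|(h\setminus A)\cap[M(n)]|\ge n$ for all large $n$. Take such an $n>|\sigma|$ for which $M(n)$ bounds $y$ and the entries of $\sigma$. Pad $\sigma$ to length $n-1$ with unused elements of $(h\setminus A)\cap[M(n)]$ other than $y$, and append $y$. The padding adds no element of $A$, and (A1) gives the required bound at length $n$. So the result is admissible. By iterating, we can include any finite subset of $K$.

\emph{The chain of $K$ ends.} Otherwise its union lists $K$ and is a $\varphi$-noisy enumeration of $h$ on which $\cG$ errs infinitely often. Write the chain as $\sigma_0,\dots,\sigma_r$. Call $\tau$ \emph{locked} if it is an admissible proper extension of $\sigma_r$, has entries in $K$, and includes $K\cap[r+1]$. Because the chain ended, every locked $\tau$ has $\cG(\tau)\in K$. Its self-extension is then locked too, so $C_\tau\subseteq K$.

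\emph{Large finite sets produce locked sequences.} Fix a locked sequence $\tau^*$, which exists by the first step. Let $T$ consist of the entries of $\tau^*$ and of all values $\cG(\tau)\in K$ for which $\tau$ precedes one of $\sigma_1,\dots,\sigma_r$ in the list. This set is finite.

Let $Z$ be finite with $T\subseteq Z\subseteq K$. Then $Z\cap[i]=K\cap[i]$ for $i\le r+1$. By induction on $i\le r$, the chain of $Z$ also has $\sigma_i$ as its $i$th term. Indeed, $\sigma_i$ qualifies for $Z$. An earlier sequence $\tau$ qualifying for $Z$ would have $\cG(\tau)\notin T$, hence $\cG(\tau)\notin K$, and would have qualified for $K$.

The chain of $Z$ also has an $(r+1)$st term: self-extending $\tau^*$ until the next output first falls outside the finite set $Z$ gives a qualifying sequence. That term and all later ones are locked. In particular, $C_{\tau(Z)}\subseteq K$.
\end{proof}

\begin{algorithm}[ht]
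\caption{Noise-to-replay conversion}\label{alg}
\begin{algorithmic}[1]
\State $\rho_0\gets$ the empty sequence
\For{$t=1,2,\dots$}
\State Receive $x_t$ and set $Z_t\gets(\{x_1,\dots,x_t\}\setminus A)\cup(A\cap[t])$
\State $P_t\gets C_{\tau(Z_t)}\setminus A$
\State $\rho_t\gets$ the shortest prefix $\rho$ of $\ext(\rho_{t-1},P_t)$ such that
\Statex \hspace{4em} $|\rho|>|\rho_{t-1}|$ and $\cG(\rho)\in A\setminus\{x_1,\dots,x_t\}$
\State Output $\cG(\rho_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Algorithm~\ref{alg} is well defined by (A2), and its outputs are unseen elements of $A$. On an enumeration with replay of $h$, the sets $Z_t$ therefore increase to $h\cup A$. By Lemma~\ref{lem:inner}, there is a $t_0$ with $P_t\subseteq h$ for all $t\ge t_0$.

Consider the infinite sequence $\bigcup_t\rho_t$. It has no repetitions. It lists all of $\N$, since each position in $D$ receives the least unused number. Its entries outside $h$ occur only within $\rho_{t_0}$ or at positions in $D$. Among its first $n$ entries there are thus at most $|\rho_{t_0}|+\varphi(n)/2$ of them, which is at most $\varphi(n)$ for large $n$. So it is a $\varphi$-noisy enumeration of $h$, and $\cG(\rho_t)\in h$ for all large $t$.
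\end{proof}

\subsection{Classes Below the Bounding Number}

\begin{theorem}[Equivalence for small classes]\label{thm:small}
If $|\cH|<\bb$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ is generatable in the limit with replay.
\item[(ii)] $\cH$ is generatable in the limit.
\item[(iii)] There are infinite sets $C_1,C_2,\dots$ such that each $h\in\cH$ contains some $C_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:core}. Assume (iii). For each $h$ and $n$, choose $f_h(n)>n$ so large that, for every $j\le n$,
\begin{equation}\label{eq:test}
C_j\cap[n,f_h(n))\subseteq h\quad\Longrightarrow\quad C_j\cap[n,\infty)\subseteq h.
\end{equation}
It suffices to exceed one element of each nonempty set $(C_j\setminus h)\cap[n,\infty)$ with $j\le n$.

Since $|\cH|<\bb$, one function $g$ eventually dominates every $f_h$. Increase it so that $[n,g(n))$ meets each of $C_1,\dots,C_n$. Put $n_1=1$, $n_{k+1}=g(n_k)$ and $I_k=[n_k,n_{k+1})$, so that $n_k\ge k$. Let $A$ be the union of the $I_k$ with $k$ odd. Every $C_j\cap A$ is infinite.

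In round $t$, find the largest even $k\le t$ such that, for some $j\le k$, all of $C_j\cap I_k$ has appeared. For the least such $j$, output an unseen element of $C_j\cap A\cap[n_k,\infty)$. If there is no such $k$, output any element of $A$.

The target $h$ contains some $C_{j_0}$, so every even $k\ge j_0$ eventually qualifies. Hence the selected $k$ tends to infinity. The selected set $C_j\cap I_k$ consists of examples outside $A$, so it lies in $h$. Once $g(n_k)\ge f_h(n_k)$, implication \eqref{eq:test} shows that the output is correct.
\end{proof}

\section{Separations for Generation in the Limit}\label{sec:sep}

We give one separation for each theorem of Section~\ref{sec:lim}.

\subsection{A Union of Two Uniformly Generatable Classes}

Theorem~\ref{thm:nulim} covers increasing unions of uniformly generatable classes. Without replay, arbitrary finite unions of such classes are generatable in the limit as well~\cite{rlt}. This fails under replay, already for the two-core class used for a different purpose in~\cite{lhjg}.

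\begin{proposition}\label{prop:two}
Let $\cH$ consist of the subsets of $\N$ that contain all even numbers or all odd numbers. Then $\cH$ is a union of two uniformly generatable classes, but it is not generatable in the limit with replay.
\end{proposition}

\begin{proof}
Each of the two parts has an infinite common subset, so it is uniformly generatable. Suppose that $\cG$ generates $\cH$ in the limit with replay, and present $x_t=t$. Since $\N\in\cH$, eventually $o_t>t$. Thus infinitely many numbers are output before they are shown. Choose an infinite set $E$ of them, all of one parity. The same sequence is an enumeration with replay of $\N\setminus E\in\cH$, and $\cG$ errs on it infinitely often.
\end{proof}

\subsection{A Class That Tolerates All Finite Contamination}

\begin{theorem}[Bounded noise tolerance is insufficient]\label{thm:finite}
There is a class $\cH$ with the following properties.
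\begin{enumerate}
\item[(a)] One generator is eventually correct, for every $h\in\cH$, on every sequence whose set of entries has finite symmetric difference with $h$.
\item[(b)] $\cH$ is not generatable in the limit with replay.
\end{enumerate}
\end{theorem}

Let $V$ be the tree of finite sequences over $\N$, with its nodes listed in a fixed order. Give each node $v$ a separate \emph{flag} $\bar v$, and let $\cX$ consist of the nodes and flags. A node $v$ is \emph{certified} in a set if the set contains both $v$ and $\bar v$. Let $\cH$ consist of the sets $h$ that have infinitely many certified nodes, all but finitely many of which have all their children in $h$.

\begin{proof}
(a) Among the nodes certified in the set of examples, select the one latest in the list, and output an unseen child of it. The selected node moves arbitrarily far along the list. So it is eventually certified in $h$ and has all its children in $h$.

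(b) Suppose that $\cG$ generates $\cH$ in the limit with replay.

\emph{Step 1: forcing unseen nodes.} We claim that there are a finite sequence $\sigma$ and a finite set $B$ of flags absent from $\sigma$ such that $\cG$ outputs an unseen node on every extension of $\sigma$ avoiding $B$, including $\sigma$ itself.

Otherwise, start with empty $\sigma$ and $B$ and repeat the following. Extend $\sigma$, avoiding $B$, to a point where the output is a seen element or an unseen flag. In the second case, add that flag to $B$. Then append the next node of the list and a new flag outside $B$. The resulting sequence enumerates $V$ together with infinitely many flags, none of which ever enters $B$. This set belongs to $\cH$, and $\cG$ errs infinitely often. The claim follows.

\emph{Step 2: certifying only replayed nodes.} Continue $\sigma$ in phases. In phase $n$, keep replaying the latest output. By Step 1, these outputs are distinct nodes. Stop when two nodes $u_n,v_n$ replayed in this phase satisfy three conditions:
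\begin{itemize}
\item neither has its flag in $B$;
\item neither is the parent of a node selected in an earlier phase;
\item neither is the parent of the other.
\end{itemize}
The first two conditions exclude finitely many nodes, and among any three nodes of a tree two are nonadjacent. So the phase reaches this point. Select $u_n$ and $v_n$, and end the phase by showing $\bar u_n$, $\bar v_n$ and the $n$th node of the list.

Let $Q$ be the set of selected nodes. Each was output before it first appeared as an example. If a selected node has its parent in $Q$, that parent was selected in a strictly earlier phase.

\emph{Step 3: choosing the target.} We find an infinite $E\subseteq Q$ such that $Q\setminus E$ is infinite and only finitely many nodes of $Q\setminus E$ have a child in $E$. Consider the forest induced on $Q$. If it has infinitely many roots, take every second root. If some node has infinitely many children in $Q$, take every second such child. Otherwise, K\H{o}nig's lemma gives an infinite path starting at a root, and we take that path. It contains at most one node from each phase, so its complement in $Q$ is infinite.

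Let $h$ be the set of all examples, with $E$ removed. It contains $V\setminus E$. Its certified nodes are those of $Q\setminus E$ and finitely many others whose flags occur in $\sigma$. Hence $h\in\cH$. Every occurrence of an element of $E$ is a replay, so the sequence is an enumeration with replay of $h$. Each element of $E$ is an incorrect output, a contradiction.
\end{proof}

\subsection{A Smallest Separating Class, Hard Even with Randomization}

\begin{theorem}\label{thm:b}
There is a class of size $\bb$ that is generatable in the limit, but on which no randomized generator has confidence greater than $2/3$ under replay. In particular, it is not generatable in the limit with replay.
\end{theorem}

The domain is the disjoint union of a set of markers $h^{\mathrm{mk}}=\{m_1,m_2,\dots\}$ and countably infinite columns $C_0,C_1,\dots$, each listed in a fixed order. Write $C_j[l]$ for the first $l$ elements of $C_j$. Fix an unbounded family $\Phi$ of $\bb$ functions. We use two types of \emph{bodies}:
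\begin{align*}
\text{type 0:}&\quad F\cup C_j, && j\ge1,\ F\subseteq\textstyle\bigcup_{i\ge0}C_i\text{ finite};\\
\text{type 1:}&\quad B_f=C_0\cup\textstyle\bigcup_{j\ge1}C_j[f(j)], && f\in\Phi.
\end{align*}
Let $\cH$ consist of $h^{\mathrm{mk}}$ and all sets $Y\cup B$, where $Y$ is a finite set of markers and $B$ is a body of type $|Y|\bmod2$. Then $|\cH|=\bb$.

The parity of $|Y|$ reveals the type, but one marker of uncertain status can hide it. We first show that the type is needed.

\begin{lemma}\label{lem:body}
Let a measurable family of generators be indexed by a measure space of finite total mass $q$. Suppose that, on each enumeration of each body, the generators that are eventually correct have measure at least $a$. Then $2a\le q$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a finite sequence of column elements, and let $j\ge1$. The sequence $\sigma$ followed by $C_j$ enumerates a body of type 0. By continuity of measure, there is a number $g_\sigma(j)$ such that, for every $l\ge g_\sigma(j)$, the output on $\sigma$ followed by $C_j[l]$ lies in $C_j\setminus C_j[l]$ with measure at least $a-1/j$.

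There are countably many functions $g_\sigma$, so one function $g$ eventually dominates each of them. Choose $f\in\Phi$ with $f(j)>g(j)$ for infinitely many $j$.

Enumerate $B_f$ in stages. At stage $k$, append its $k$th element in some fixed order, and call the current sequence $\sigma$. Choose $j\ge k$ with $f(j)\ge g_\sigma(j)$, and append $C_j[f(j)]$. The output at the end of this stage lies outside $B_f$ with measure at least $a-1/k$. By the reverse Fatou inequality, infinitely many errors occur with measure at least $a$. Eventual correctness on this enumeration also has measure at least $a$, and the two events are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
\emph{Without replay.} While only markers have appeared, output an unseen marker. Afterwards, if the number of distinct markers seen is odd, output an unseen element of $C_0$. If it is even, output an unseen element of the column containing the most recent new non-marker example. This succeeds on $h^{\mathrm{mk}}$. On $Y\cup B$, the observed parity is eventually the type of $B$. A body of type 1 contains $C_0$, and for a body $F\cup C_j$ all sufficiently late new examples lie in $C_j$.

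\emph{With replay.} Suppose that $(\cG_\omega)$ has confidence $p$, and let $\varepsilon>0$. Apply the guarantee to the enumeration $m_1,m_2,\dots$ of $h^{\mathrm{mk}}$. By continuity of probability, there are an $n$ and a finite nonempty set $I\subseteq\{m_{n+1},m_{n+2},\dots\}$ such that the event
\[
\cE=\{\omega:\ \cG_\omega(m_1,\dots,m_n)\in I\}
\]
has probability $q\ge p-\varepsilon$.

Fix a body $B$ of type $s$ and an enumeration $z$ of it. Independently of $\omega$, draw $U$ uniformly from the subsets of $I$ with $n+|U|\equiv s\pmod2$. The target is $\{m_1,\dots,m_n\}\cup U\cup B\in\cH$. The adversary shows $m_1,\dots,m_n$ and observes $o_n$. It then shows $W=U\setminus\{o_n\}$ in order of index, replays $o_n$, and continues with $z$. For each fixed $U$, this is a legal adversary. Averaging over $U$, the generator succeeds with probability at least $p$.

For any $o\in I$, the map $U\mapsto U\setminus\{o\}$ is a bijection from the subsets of $I$ of either given parity onto all subsets of $I\setminus\{o\}$. So the law of $(\omega,W)$, restricted to $\cE$, is a measure $\mu$ of mass $q$ that does not depend on $s$, $B$ or $z$. On this space, define generators
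\[
\cG'_{\omega,W}(z_{1:t})=\cG_\omega(m_1,\dots,m_n,\,W,\,o_n,\,z_{1:t}).
\]
All markers of the target are shown before $z$ starts, so later correct outputs lie in $B$. Hence $\cG'$ is eventually correct on $z$, for the target $B$, with $\mu$-measure at least $p-(1-q)$.

This holds for all $B$ and $z$, so Lemma~\ref{lem:body} gives $2(p-1+q)\le q$. Therefore $3p-\varepsilon\le2p+q\le2$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

By Theorems~\ref{thm:small} and~\ref{thm:b}, a separating class of size $\aleph_1$ exists exactly when $\bb=\aleph_1$. Its existence is therefore independent of ZFC.

\section{Discussion and Open Questions}\label{sec:disc}

The positive results rest on two mechanisms.
\begin{itemize}
\item \emph{Waiting for a safe sample.} For non-uniform generation, one burn-in phase attains every attainable sample complexity. Afterwards, the generator uses new examples only to count them and to avoid repeating them.
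\item \emph{A fixed watermark.} In all three theorems of Section~\ref{sec:lim}, the set of possible outputs is chosen before any data arrives. Cleaning the stream then requires only a membership test for that set.
\end{itemize}

Our constructions are information-theoretic. They extend the range of classes in \cite[Theorem 6.1]{rvs}, but not its implementation by membership queries. Under the continuum hypothesis, Theorem~\ref{thm:small} covers only countable classes, whereas Theorems~\ref{thm:nulim} and~\ref{thm:noise} always include classes of size continuum.

We have not obtained a combinatorial characterization of generation in the limit with replay for all classes, comparable to that of~\cite{lhjg} for clean data. This is the main remaining problem. We also do not know whether tolerating finite noise together with arbitrary omissions implies tolerating replay, or whether $2/3$ can be replaced by $0$ in Theorem~\ref{thm:b}.

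\appendix
\section{Two Comparisons}

\subsection{Randomization Overcomes the Earlier Separation}\label{app:rand}

The class of \cite[Theorem 6.6]{rvs} lives on $\mathbb Z\cup\{*^k:k\in\N\}$. It contains the set of all markers $*^k$. For each $b\ge0$, it also contains the sets $\{*^1,\dots,*^b\}\cup L$, where $L\subseteq\mathbb Z$ is of one of two kinds. The first kind contains $b$ and all integers above some $j>b$. The second omits $b$ and contains all integers below $b$.

Following the witness formulation of~\cite{lhjg}, assign to these three forms of hypothesis the sets $T(h)=\{*^1\}$, $\{*^b,b,j+1\}$ and $\{*^b,b-1\}$, respectively, dropping $*^b$ when $b=0$. For finite $S$, let
\[
J_S=\bigcap\{h:T(h)\subseteq S\subseteq h\}.
\]
Each $J_S$ is infinite. If $S$ has no integer, only the all-marker hypothesis can take part in the intersection. Otherwise, all participants have the same $b$, determined by the markers in $S$. If $b\in S$, they are of the first kind and contain all integers above $\max(S\cap\mathbb Z)$. If $b\notin S$, they are of the second kind and contain all integers below $b$.

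Let $S_t$ be the set of examples that had not been output before their first appearance, so that $S_t\subseteq h$. In round $t$, output a uniformly random one of the first $\lceil3\cdot2^t/\delta\rceil$ unseen elements of $J_{S_t}$, in a fixed listing of the domain. The probability of ever outputting an element of $T(h)$ is at most $\sum_t\delta2^{-t}=\delta$. Outside that event, eventually $T(h)\subseteq S_t$, and then $J_{S_t}\subseteq h$. The generator thus has confidence $1-\delta$.

\subsection{Noise Tolerance Does Not Imply Non-Uniform Generatability}\label{app:noise}

Let $\cX$ be the set of nonempty finite sequences over $\N$, ordered by extension, and let $D_j$ consist of those ending in $j$. A \emph{$j$-branch} is the set of nonempty prefixes of an infinite sequence that is eventually equal to $j$. There are countably many $j$-branches. Let $\cH$ contain all sets $D_j\setminus E$ in which $E$ meets every $j$-branch finitely, and all sets $\cX\setminus E$ in which $E$ is an antichain.

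Consider the generator that finds a most frequent last entry among the examples and appends it to its previous output, one or more times, until the result is unseen. Its outputs form a strictly increasing chain, so it errs at most once on $\cX\setminus E$. On $D_j\setminus E$ with a vanishing noise rate, its outputs follow a $j$-branch, so it is eventually correct. Hence $\cH$ tolerates $\lfloor\sqrt n\rfloor$.

Suppose that $\cH$ were non-uniformly generatable, and take infinite sets $P_S$ satisfying \eqref{eq:pool}. We claim that for each $j$ there is a finite $R_j\subseteq D_j$ with $|R_j|\ge j$ such that $P_{R_j}$ meets some $j$-branch $\beta_j$ infinitely. If not, then for $n=j,j+1,\dots$ choose an $n$-element set $S_n\subseteq D_j$ avoiding the points chosen earlier, and a point $e_n\in P_{S_n}$ outside $S_j\cup\dots\cup S_n$ and outside the first $n$ $j$-branches. The hypothesis $D_j\setminus\{e_n:n\ge j\}$ contains every $S_n$ and no $P_{S_n}$, contrary to \eqref{eq:pool}.

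The branches $\beta_j$ are distinct, so infinitely many of them pass through pairwise incomparable nodes. To see this, take two branches and incomparable nodes on them. One of these nodes is avoided by infinitely many of the branches. Keep that node and its branch, and repeat among the branches avoiding it, using deeper nodes.

For each retained $j$, choose $e_j\in(P_{R_j}\cap\beta_j\cap D_j)\setminus R_j$ extending the retained node. These points form an antichain $E$. The hypothesis $\cX\setminus E$ contains every $R_j$, but fails to contain $P_{R_j}$ for infinitely many $j$. This again contradicts \eqref{eq:pool}.

\end{document}
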